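# A SHORT PROOF OF DUALITY FOR THE INVESTMENT-CONSUMPTION PROBLEM WITH CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the duality theorem of Liu, Yiu and Teo for an investor whose portfolio proportions and consumption rate must jointly lie in a closed convex set. The set contains the origin and a point with positive consumption. The market is Brownian, with integrable interest rate and square-integrable volatility and market price of risk. The utilities satisfy the Inada conditions and a growth condition, $xU'(x)$ is nondecreasing, and the dual problem is assumed finite. The original proof works in a nonreflexive space. We show that taking the square root of the shadow price of consumption turns the dual problem into a convex, coercive problem on a Hilbert space. One perturbation, defined by projection onto the constraint set, then gives feasibility and complementary slackness together.

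*2020 Mathematics Subject Classification.* Primary: 91G10; Secondary: 93E20, 49N15.

*Key words and phrases.* Investment, consumption, convex duality, fictitious market, projection.

## 1. Introduction

Merton [17] treated consumption and portfolio choice in continuous time by dynamic programming. The martingale method of Cox and Huang [1], Karatzas, Lehoczky and Shreve [7] and Pliska [18] replaced the dynamic problem in a complete market by a static one with a budget constraint. For incomplete markets, He and Pearson [5] and Karatzas et al. [8] introduced families of fictitious complete markets, from which a dual problem selects the least favourable.

Cvitanić and Karatzas [3] extended this method to convex portfolio constraints, and solved the dual problem by minimizing a convex functional on a Hilbert space. Later treatments include those of Karatzas and Shreve [9], Labbé and Heunis [12], Li and Zheng [15] and, for semimartingale models, Larsen and Žitković [13]. The convex constraint in these works concerns the portfolio. A dynamic risk limit, as in Yiu [20], ties the portfolio to the consumption rate. Hu, Shi and Xu [6] solve problems with such coupled constraints for power, logarithmic and exponential utilities by backward stochastic differential equations.

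For more general utilities, Liu, Yiu and Teo [16, Theorem 4.1] obtain a dual minimizer, conjugacy of the value functions, the budget equation and the optimal plan. Theirs is the only proof of this theorem that we know. It has two demanding parts. First, the multiplier of the consumption constraint is controlled only in $L^1$. Existence is therefore derived from Levin's theorem [14] on an enlarged $\sigma$-field, following Cuoco [2]. Second, recovering a constrained strategy takes two long perturbation arguments, completed by reference to the hedging theorem of [3].

We prove all four assertions under assumptions (A1)–(A4) below, which are summarized in the abstract and compared with those of [16] in Remark 1. Each of the two parts is replaced by an elementary observation.

* Write the shadow price of consumption as $u^2$. Because consumption is nonnegative, the dual functional is still convex in $u$, and an $L^1$ bound on the price is an $L^2$ bound on $u$. Nonreflexivity disappears.
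* Let $\lambda$ be a dual minimizer, $b$ the candidate strategy and $\Pi$ the projection onto the constraint set. Moving $\lambda$ in the direction $\Delta=\Pi(b-\lambda)-b$ would strictly lower the dual cost unless $\Delta=0$. This one equation expresses both feasibility and complementary slackness.

No compactness in measure, minimax theorem, measurable selection or constrained hedging theorem is needed. Beyond basic Itô calculus and integration theory, we use only martingale representation and the existence of minima of coercive convex functions on a Hilbert space.

The dual problem is that of [16]. Convexity in logarithmic coordinates and the use of stopped perturbations come from [3]; see also [15]. Lemmas 3.1, 3.2 and 4.3 adapt standard arguments from [8, 9]. Writing a variational inequality as a fixed point equation for a projection is classical [11]. Our contribution is the use of the two observations above in this problem.

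Section 2 sets out the model, and Section 3 treats a single fictitious market. The theorem is stated and proved in Section 4, with the perturbation argument placed in the Appendix. Section 5 contains two examples and Section 6 concludes.

## 2. Model and problem

Fix $T\in(0,\infty)$. Let $W$ be a $d$-dimensional Brownian motion and $(\mathcal F_t)$ its augmented filtration. All processes are progressively measurable, and "a.e." refers to $dt\otimes d\mathbb P$. The market has interest rate $r$, appreciation rates $\mu$ and invertible volatility matrix $\sigma$. Put $\theta=\sigma^{-1}(\mu-r\mathbf 1)$.

A strategy $b=(\pi,c)$ consists of the proportions invested in the stocks and the rate of consumption per unit of wealth. Its wealth satisfies

$$\frac{dX}{X}=(r+\pi^\top\sigma\theta-c)\,dt+\pi^\top\sigma\,dW,\qquad X(0)=x>0. \tag{2.1}$$

Given $B\subset\mathbb R^{d+1}$, let $\mathcal A$ be the set of strategies with $b\in B$ and $c\ge0$ a.e., and with $\int_0^T(|\sigma^\top\pi|^2+c)\,dt<\infty$ a.s. We make the following assumptions.

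**(A1)** $E\int_0^T(|r|+|\sigma|^2+|\theta|^2)\,dt<\infty$.

**(A2)** $B$ is closed and convex. It contains $0$ and a point $(\pi_0,k)$ with $k>0$.

**(A3)** For $i=1,2$, the utility $U_i:(0,\infty)\to\mathbb R$ is $C^1$, strictly increasing and strictly concave, with $U_i'(0+)=\infty$ and $U_i'(\infty)=0$. The function $xU_i'(x)$ is nondecreasing. For some $0<\alpha<1<\beta$, the inverse $I_i$ of $U_i'$ satisfies

$$I_i(\alpha y)\le\beta I_i(y),\qquad y>0. \tag{2.2}$$

As in [10], we treat consumption and terminal wealth together. Let $m$ be the measure on $[0,T]\times\Omega$ whose integral is

$$\langle f\rangle=E\Big[\int_0^Tf(t)\,dt+f(T)\Big].$$

A function such as $U$ or $I$ written without an index carries the index 1 on $[0,T)$ and the index 2 at $T$. The *plan* of a strategy is the process $C$ with $C(t)=c(t)X(t)$ for $t<T$ and $C(T)=X(T)$. With $U_i(0)=U_i(0+)$, the problem is

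$$V(x)=\sup_{b\in\mathcal A}J(x,b),\qquad J(x,b)=\langle U(C)\rangle .$$

Here $J=-\infty$ if the negative part of $U(C)$ is not integrable.

### 2.1. The embedding problem

For $\gamma=(\gamma_\pi,\gamma_c)\in\mathbb R^d\times\mathbb R$, let

$$\delta(\gamma)=\sup_{a\in B}(-a\cdot\gamma)\in[0,\infty].$$

Let $\mathcal H$ be the space of $\mathbb R^{d+1}$-valued processes with $E\int_0^T|\gamma|\,dt<\infty$. For $\gamma\in\mathcal H$ put

$$\theta_\gamma=\theta+\sigma^{-1}\gamma_\pi,\qquad q_\gamma(t)=1-\gamma_c(t)\quad(t<T),\qquad q_\gamma(T)=1 .$$

Let $\mathcal C$ consist of those $\gamma\in\mathcal H$ with $q_\gamma>0$ a.e. and $\int_0^T(\delta(\gamma)+|\theta_\gamma|^2)\,dt<\infty$ a.s. For $\gamma\in\mathcal C$ define

$$H_\gamma(t)=\exp\Big\{-\int_0^t\big(r+\delta(\gamma)+\tfrac12|\theta_\gamma|^2\big)ds-\int_0^t\theta_\gamma^\top dW\Big\},\qquad Z_\gamma=q_\gamma H_\gamma .$$

In the fictitious market $\mathcal M^\gamma$, the interest rate is $r+\delta(\gamma)$, the market price of risk is $\theta_\gamma$, and one unit of consumption costs $q_\gamma$. Wealth there satisfies

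$$\frac{dX}{X}=\big(r+\delta(\gamma)+\pi^\top\sigma\theta_\gamma-q_\gamma c\big)dt+\pi^\top\sigma\,dW. \tag{2.3}$$

The drift in (2.3) exceeds that in (2.1) by $\delta(\gamma)+b\cdot\gamma$, which is nonnegative when $b\in B$.

## 3. The portfolio in a fictitious market

Fix $\gamma\in\mathcal C$, and drop the subscript from $H$, $Z$ and $q$.

**Lemma 3.1.** *The plan $C$ of any $b\in\mathcal A$ with initial wealth $x$ satisfies $\langle ZC\rangle\le x$.*

*Proof.* By (2.1) and Itô's formula,

$$d(HX)+ZC\,dt+HX\big(\delta(\gamma)+b\cdot\gamma\big)dt=HX(\sigma^\top\pi-\theta_\gamma)^\top dW .$$

So $HX+\int_0^\cdot ZC\,dt$ is bounded above by a nonnegative local martingale starting at $x$. Take expectations at time $T$. ∎

**Lemma 3.2.** *Let $C>0$ be a process with $x:=\langle ZC\rangle<\infty$. There is a strategy $b=(\pi,c)$ with $c>0$ whose wealth $X$ in $\mathcal M^\gamma$ starts at $x$ and has plan $C$. The process $Y=HX$ is positive and continuous, and*

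$$Y(t)=E\Big[\int_t^TZC\,ds+Z(T)C(T)\,\Big|\,\mathcal F_t\Big],\qquad dY=-ZC\,dt+Y(\sigma^\top\pi-\theta_\gamma)^\top dW. \tag{3.1}$$

*If, in addition,*

$$b\in B\quad\text{and}\quad\delta(\gamma)+b\cdot\gamma=0\quad\text{a.e.}, \tag{3.2}$$

*then $b\in\mathcal A$ and $X$ is its wealth in the original market.*

*Proof.* Every martingale of $(\mathcal F_t)$ has a version equal to a constant plus $\int_0^\cdot\psi^\top dW$, where $\int_0^T|\psi|^2dt<\infty$ a.s. [19, Theorem V.3.4]. Define $Y$ by the first formula in (3.1) and apply this to $Y+\int_0^\cdot ZC\,ds$. Then $Y$ is continuous and $dY=-ZC\,dt+\psi^\top dW$. Also $Y>0$ on $[0,T]$, since $Y$ dominates a martingale with strictly positive terminal value. Set

$$X=Y/H,\qquad c=C/X,\qquad \sigma^\top\pi=\theta_\gamma+\psi/Y .$$

Then $X(0)=x$ and $X(T)=C(T)$, and both $|\sigma^\top\pi|^2$ and $qc=ZC/Y$ are pathwise integrable. The second formula in (3.1) holds, and Itô's formula for $Y/H$ gives (2.3).

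Under (3.2), equations (2.3) and (2.1) coincide. Moreover $c=qc-\delta(\gamma)-\pi^\top\sigma(\theta_\gamma-\theta)$ is pathwise integrable, so $b\in\mathcal A$. ∎

## 4. The dual problem

For $y>0$ let

$$\widetilde U_i(y)=\max_{x>0}\,[U_i(x)-xy].$$

The maximum is attained only at $x=I_i(y)$, and $\widetilde U_i'=-I_i$. The derivative of $\Phi_i(z):=\widetilde U_i(e^{-z})$ is $\xi U_i'(\xi)$ evaluated at $\xi=I_i(e^{-z})$. By (A3), $\Phi_i$ is therefore increasing and convex. Its tangent at $0$ gives

$$\widetilde U_i(y)\ge\widetilde U_i(1)-I_i(1)\log y. \tag{4.1}$$

Define

$$\widetilde J(y,\gamma)=\begin{cases}\langle\widetilde U(yZ_\gamma)\rangle,&\gamma\in\mathcal C,\\ \infty,&\gamma\in\mathcal H\setminus\mathcal C,\end{cases}\qquad\qquad\widetilde V(y)=\inf_{\gamma\in\mathcal H}\widetilde J(y,\gamma).$$

Lemma 4.2 shows that the integral is well defined. If $\int_0^T(\delta(\gamma)+|\theta_\gamma|^2)dt$ diverges with positive probability, then $H_\gamma(T)$ is understood to vanish on that event. Since $\widetilde U_2(0+)=\infty$, assigning infinite cost to such $\gamma$ agrees with [16]. As there, let

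$$\bar{\mathcal D}=\Big\{\gamma\in\mathcal C:\ E\int_0^T\delta(\gamma)\,dt<\infty,\ \ \langle Z_\gamma I(yZ_\gamma)\rangle<\infty\text{ for all }y>0\Big\}.$$

Our last assumption is that the dual problem is not identically infinite.

**(A4)** $\widetilde J(y,\gamma)<\infty$ for at least one pair $(y,\gamma)$.

**Theorem 4.1.** *Assume (A1)–(A4).*

*(1) For every $y>0$, the value $\widetilde V(y)$ is finite and attained. Every minimizer belongs to $\bar{\mathcal D}$.*

*(2) For all $x,y>0$,*

$$V(x)=\min_{y'>0}\,[\widetilde V(y')+xy'],\qquad\widetilde V(y)=\max_{x'>0}\,[V(x')-x'y].$$

*(3) Suppose that $\widetilde V(y)=V(x)-xy$ and $\widetilde V(y)=\widetilde J(y,\lambda)$. (By (1) and (2), such $y$ and $\lambda$ exist for every $x>0$.) Then*

$$E\Big[\int_0^T(1-\lambda_c)H_\lambda\,I_1\big(y(1-\lambda_c)H_\lambda\big)\,dt+H_\lambda(T)\,I_2\big(yH_\lambda(T)\big)\Big]=x. \tag{4.2}$$

*(4) With $x,y,\lambda$ as in (3), an optimal strategy in $\mathcal A$ exists. The consumption and terminal wealth of every optimal strategy are, up to null sets,*

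$$C^*(t)=I_1\big(y(1-\lambda_c(t))H_\lambda(t)\big),\qquad X^*(T)=I_2\big(yH_\lambda(T)\big).$$

**Remark 1.** Assumptions (A1)–(A4) ask no more than the proof in [16] uses, although not all of them are displayed there.

(a) The text of [16] asks that $U_i'$ be nondecreasing, which contradicts the Inada conditions. The proof of its Lemma 4.5 uses the convexity of $\widetilde U_i(e^z)$. This is equivalent to $xU_i'(x)$ being nondecreasing, the condition of [3] and of (A3).

(b) The lower bound on $\delta$ assumed in [16] is equivalent to $0\in B$, and Lemma 4.4 there assumes (A2) with $\pi_0=0$. We do not need the continuity of $\delta$ assumed in [16].

(c) The proof in [16] relies on $\widetilde J(y,0)<\infty$ (Remark 2 there). This implies (A4). By (4.4) below, it also implies that $\theta$ is square integrable.

(d) In [16] the interest rate is introduced as a constant, and no bound on $\sigma$ is stated. Square integrability of $\sigma$ is what its Lemma 4.4 needs in order to bound $\gamma_\pi$ in $L^1$ by $\theta_\gamma$ in $L^2$. Section 5.2 shows that this condition cannot simply be omitted.

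**Remark 2.** The statement in [16] writes $U(x)$ for $V(x)$. It also places a factor $1-\lambda_c$ inside $I_2$, which is absent from Lemma 3.3 and Proposition 1 of that paper. Since $\lambda$ is determined only a.e., we read this factor as 1 at time $T$.

**Remark 3.** Assumption (A4) holds with $\gamma=0$ whenever $r$ and $\theta$ are bounded. Indeed, (2.2) gives $\widetilde U_i(y)\le K(1+y^{-p})$ for some $K,p>0$, and $\sup_tE[H_0(t)^{-p}]<\infty$.

### 4.1. The proof of Theorem 4.1

We need two estimates and one proposition.

**Lemma 4.2.** *There are constants $\kappa,K,K'>0$ such that, for all $y>0$ and $\gamma\in\mathcal C$, the negative part of $\widetilde U(yZ_\gamma)$ is $m$-integrable and*

$$\widetilde J(y,\gamma)\ge\kappa\,E\int_0^T\big(\delta(\gamma)+|\theta_\gamma|^2+q_\gamma\big)dt-K-K'\log y. \tag{4.3}$$

*Proof.* Put $q=q_\gamma$ and $w=\delta(\gamma)+\frac14|\theta_\gamma|^2\ge0$. Let $\mathcal E$ be the stochastic exponential of $-\frac12\int_0^\cdot\theta_\gamma^\top dW$, so that $E[\mathcal E(t)]\le1$. Since $\log z\le z$,

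$$\begin{aligned}-\log Z_\gamma(t)&=\int_0^t(r+w)\,ds-2\log\mathcal E(t)-2\log\sqrt{q(t)}\\&\ge\int_0^tw\,ds-\int_0^T|r|\,ds-2\mathcal E(t)-2\sqrt{q(t)} .\end{aligned}$$

The last three terms are $m$-integrable. By (4.1), the first assertion follows, and

$$\widetilde J(y,\gamma)\ge I_2(1)\,E\int_0^Tw\,dt-2I_1(1)\,E\int_0^T\sqrt q\,dt-K_1-K'\log y, \tag{4.4}$$

where $K'=TI_1(1)+I_2(1)$ and $K_1$ depends only on $T$, $r$ and the utilities.

Testing the supremum defining $\delta$ at $(\pi_0,k)$ gives

$$kq\le k+\delta(\gamma)+|\pi_0|\,|\sigma|\,|\theta_\gamma-\theta| .$$

Hence $\delta(\gamma)+|\theta_\gamma|^2+q\le K_2(w+1+|\sigma|^2+|\theta|^2)$ for a constant $K_2$. Insert this in (4.4), and use (A1) and $2\sqrt q\le\varepsilon q+1/\varepsilon$ with $\varepsilon$ small. This gives (4.3). ∎

**Lemma 4.3.** *Suppose that $\widetilde J(y_0,\gamma)<\infty$, and write $Z=Z_\gamma$. Then $\gamma\in\bar{\mathcal D}$, and $\widetilde J(y,\gamma)<\infty$ for all $y>0$. For every $y>0$, bounded process $G$ and constant $L$,*

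$$\lim_{\varepsilon\to0}\frac1\varepsilon\Big\langle\widetilde U\big(yZe^{-\varepsilon G-L\varepsilon^2}\big)-\widetilde U(yZ)\Big\rangle=y\,\langle ZI(yZ)\,G\rangle. \tag{4.5}$$

*Proof.* Lemma 4.2 gives $E\int_0^T\delta(\gamma)dt<\infty$. By (2.2),

$$\widetilde U(z)-\widetilde U(z/\alpha)=\int_z^{z/\alpha}I(s)\,ds\ge\frac{1-\alpha}{\alpha\beta}\,zI(z).$$

At $z=y_0Z$ the left side is integrable, by the hypothesis and Lemma 4.2. So $\langle ZI(y_0Z)\rangle<\infty$. Iterating (2.2) and using that $I$ decreases, we get $\langle ZI(yZ)\rangle<\infty$ for every $y>0$. Since $\widetilde U'=-I$, the other assertions follow from the mean value theorem and dominated convergence. ∎

**Proposition 1.** *Suppose that $\widetilde J(y,\lambda)=\widetilde V(y)<\infty$. Put $C=I(yZ_\lambda)$ and $x=\langle Z_\lambda C\rangle$. Then the strategy $b$ that Lemma 3.2 provides in $\mathcal M^\lambda$ satisfies (3.2) with $\gamma=\lambda$. Consequently, $b\in\mathcal A$ and*

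$$J(x,b)=\widetilde V(y)+xy .$$

The proof, which uses only Lemmas 3.2 and 4.3, is in the Appendix.

#### 4.1.1. The proof of part (1)

Fix $y>0$. By (A4) and Lemmas 4.2 and 4.3, $\widetilde V(y)$ is finite and any minimizer lies in $\bar{\mathcal D}$. It remains to find one.

Suppose first that $c\ge0$ for all $(\pi,c)\in B$. Let $\mathbb L$ be the Hilbert space of $\mathbb R^d\times\mathbb R$-valued processes $(v,u)$ with $E\int_0^T(|v|^2+u^2)dt<\infty$. By (A1),

$$\gamma(v,u):=\big(\sigma(v-\theta),\,1-u^2\big)\in\mathcal H .$$

Put $F(v,u)=\widetilde J(y,\gamma(v,u))$ if $u>0$ a.e., and $F(v,u)=\infty$ otherwise. By (4.3), every $\gamma$ of finite cost is of this form, with $(v,u)=(\theta_\gamma,\sqrt{q_\gamma})$, and

$$F(v,u)\ge\kappa\|(v,u)\|^2-K-K'\log y .$$

A convex, lower semicontinuous function from a Hilbert space to $(-\infty,\infty]$ attains its minimum if it is somewhere finite and tends to $\infty$ with the norm [4, Proposition II.1.2]. So we need only check convexity and lower semicontinuity.

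With the conventions $\Phi(\infty)=\infty$ and $-\log u=\infty$ for $u\le0$, we have $F=\langle\Phi(\ell-\log y)\rangle$, where

$$\ell(t)=\int_0^t\big(r+g(v,u)\big)ds+\int_0^tv^\top dW-2\cdot1_{\{t<T\}}\log u(t),$$

$$g(v,u)=\tfrac12|v|^2+\sup_{(\pi,c)\in B}\big\{cu^2-c-\pi^\top\sigma(v-\theta)\big\}\ge0 .$$

Because $c\ge0$, the function $g$ is a supremum of continuous convex functions of $(v,u)$. It is therefore convex and lower semicontinuous, as is $-\log u$. Thus $\ell$ is convex in $(v,u)$. Since $\Phi$ is increasing and convex, $F$ is convex.

Now let $(v_n,u_n)\to(v,u)$ in $\mathbb L$. Pass to a subsequence along which $F(v_n,u_n)$ tends to its lower limit and the distances to $(v,u)$ are summable. Then $v_n\to v$ a.e. By summability and Itô's isometry, $u_n1_{\{t<T\}}$ and $\int_0^\cdot v_n^\top dW$ converge $m$-almost everywhere and are dominated by one $m$-integrable process. Fatou's lemma in the time integral gives $\liminf\ell_n\ge\ell$. Also

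$$\ell_n(t)\ge-\int_0^T|r|\,ds+\int_0^tv_n^\top dW-2|u_n(t)|1_{\{t<T\}} ,$$

so by (4.1) the processes $\Phi(\ell_n-\log y)$ have a common integrable lower bound. A second use of Fatou's lemma gives $\liminf F(v_n,u_n)\ge F(v,u)$. A minimizer therefore exists.

For general $B$, let $B^+=B\cap\{c\ge0\}$, and mark the associated objects with $+$. Since $\delta^+\le\delta$, we have $\widetilde J^+\le\widetilde J$. So $B^+$ satisfies the assumptions, and $\widetilde J^+(y,\cdot)$ has a minimizer $\lambda$. By Proposition 1 for $B^+$, the linear function $a\mapsto a\cdot\lambda$ is a.e. minimized over $B^+$ at a point with $c>0$. This point is a local, hence global, minimizer over the convex set $B$. Thus $\delta(\lambda)=\delta^+(\lambda)$ a.e., and for every $\gamma\in\mathcal H$,

$$\widetilde J(y,\lambda)=\widetilde J^+(y,\lambda)\le\widetilde J^+(y,\gamma)\le\widetilde J(y,\gamma).\qquad∎$$

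#### 4.1.2. The proof of parts (2) and (3)

Integrating $U(C)\le\widetilde U(yZ_\gamma)+yZ_\gamma C$ and using Lemma 3.1 gives

$$V(x)\le\widetilde V(y)+xy,\qquad x,y>0. \tag{4.6}$$

By part (1) and Proposition 1, each $y$ has an $x$ for which equality holds. This proves the second formula in (2). It also shows that $\widetilde V$ is convex and, being finite, continuous.

Fix $x>0$. By (4.3), $\widetilde V(y)+xy\to\infty$ as $y\to0$ and as $y\to\infty$, so this function attains its minimum. Let $y$ be any minimum point and let $\lambda$ be any dual minimizer at $y$. Then

$$\varepsilon\mapsto\widetilde J(ye^{\varepsilon},\lambda)+xye^{\varepsilon}$$

is smallest at $\varepsilon=0$. Differentiating by (4.5), with $G=-1$ and $L=0$, gives $x=\langle Z_\lambda I(yZ_\lambda)\rangle$, which is (4.2). Proposition 1 now gives equality in (4.6), and this proves the first formula in (2).

Finally, if $\widetilde V(y)=V(x)-xy$, then $y$ is a minimum point by (4.6). The preceding paragraph therefore proves (3). ∎

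#### 4.1.3. The proof of part (4)

By (4.2) and Proposition 1, some $b\in\mathcal A$ with initial wealth $x$ has plan $I(yZ_\lambda)$ and value $\widetilde V(y)+xy=V(x)$. If $C$ is the plan of any optimal strategy, Lemma 3.1 gives

$$\big\langle\widetilde U(yZ_\lambda)+yZ_\lambda C-U(C)\big\rangle\le\widetilde V(y)+xy-V(x)=0 .$$

The integrand is nonnegative and vanishes only where $C=I(yZ_\lambda)$. Hence this equality holds $m$-almost everywhere. ∎

## 5. Examples and discussions

### 5.1. A value-at-risk constraint

With constant coefficients, the relative value-at-risk limit of [16, Section 5.1] has the form

$$B=\{(\pi,c):\ c-\pi^\top\sigma\theta+z|\sigma^\top\pi|\le L\},\qquad z\ge0,\quad L>0 .$$

This set satisfies (A2). By Remark 3, Theorem 4.1 applies to all utilities satisfying (A3).

For $U_1=U_2=\log$ we have $Z_\lambda C^*=1/y$. Hence $y=(1+T)/x$, and $Y(t)=(1+T-t)/y$ in (3.1). It follows that $\sigma^\top\pi=\theta_\lambda$ and $q_\lambda c=1/(1+T-t)$. These two equations say that $\lambda=-\nabla f_t(b)$, where

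$$f_t(\pi,c)=\pi^\top\sigma\theta-\tfrac12|\sigma^\top\pi|^2-c+\frac{\log c}{1+T-t}.$$

Condition (3.2) then identifies the optimal $b(t)$ as the maximizer of the strictly concave function $f_t$ over $B\cap\{c>0\}$.

### 5.2. Discussion of the integrability of the volatility

Invertibility of $\sigma$ is not enough for part (1). Take $d=1$, constant $r$, logarithmic utilities, $B=\{0\}\times\mathbb R$ and $\mu-r=\sigma$. Let $\sigma=1$ on $[0,T/2]$ and $\sigma=\exp(W(T/2)^2/T)$ afterwards. Then $\theta=1$, and every assumption holds except the one on $\sigma$.

Finite cost forces $\gamma_c=0$ and, by (4.4), square integrability of $\theta_\gamma$. Up to a constant, the cost is then

$$\tfrac12E\int_0^T(1+T-t)\,(1+\gamma_\pi/\sigma)^2\,dt .$$

The infimum $0$ is approached by $\gamma_\pi=-\sigma1_{\{\sigma\le n\}}$. It could be attained only by $\gamma_\pi=-\sigma$, which is not integrable.

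## 6. Concluding remarks

Under (A1)–(A4), a joint constraint on investment and consumption requires no functional analysis beyond Hilbert space. The square root of the price of consumption is a suitable dual variable, and the projection onto $B$ supplies the only perturbation of the multiplier that is needed. The existence argument depends on the monotonicity of $xU_i'(x)$, and we make no claim for utilities without that property.

## 7. Appendix. Proof of Proposition 1

Write $Z,H,q,\vartheta$ for $Z_\lambda,H_\lambda,q_\lambda,\theta_\lambda$. By Lemma 4.3, $x<\infty$, so Lemma 3.2 provides $b=(\pi,c)$, $X$ and $Y=HX$.

*Step 1: the direction.* Let $\Pi$ be the Euclidean projection onto $B$, which is a continuous map. Put

$$\hat b=\Pi(b-\lambda),\qquad\Delta=\hat b-b .$$

The projection is characterized by $(\lambda+\Delta)\cdot(a-\hat b)\ge0$ for all $a\in B$. That is,

$$\hat b\in B,\qquad\delta(\lambda+\Delta)=-\hat b\cdot(\lambda+\Delta). \tag{A.1}$$

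If $\Delta=0$ a.e., this is exactly (3.2). So it suffices to prove that $\Delta=0$ a.e. From (A.1), the inequality $-\hat b\cdot\lambda\le\delta(\lambda)$ and the convexity of $\delta$, we get

$$\delta(\lambda+s\Delta)\le\delta(\lambda)-s\,\hat b\cdot\Delta,\qquad0\le s\le1. \tag{A.2}$$

Scale the direction by setting

$$h=\big(1+|\Delta|+|\sigma^{-1}\Delta_\pi|+|\hat b\cdot\Delta|+2|\Delta_c|/q\big)^{-1},\qquad\rho=h\Delta,\qquad\eta=\sigma^{-1}\rho_\pi .$$

Then $0<h\le1$, the quantities $|\rho|$, $|\eta|$ and $|\hat b\cdot\rho|$ are at most 1, and $|\rho_c|\le q/2$.

*Step 2: an identity.* Let

$$R(t)=\int_0^t(\vartheta\cdot\eta-\hat b\cdot\rho)\,ds+\int_0^t\eta^\top dW .$$

The product rule and (3.1) give

$$d(YR)=-ZCR\,dt+Y(\pi\cdot\rho_\pi-\hat b\cdot\rho)\,dt+dN,$$

where $N$ is a continuous local martingale with $N(0)=0$. Now $ZC\rho_c/q=Yc\rho_c$ on $[0,T)$, and $(b-\hat b)\cdot\rho=-h|\Delta|^2$. Therefore

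$$Y(t)R(t)+\int_0^tZC\,(R+\rho_c/q)\,ds=N(t)-\int_0^tYh|\Delta|^2\,ds. \tag{A.3}$$

*Step 3: the perturbation.* For $n\ge1$ and $0<\varepsilon\le1$, put

$$\tau=T\wedge\inf\{t:|R(t)|+|N(t)|\ge n\},\qquad\lambda^\varepsilon=\lambda+\varepsilon\rho\,1_{\{t<\tau\}},$$

$$G(t)=R(t\wedge\tau)+1_{\{t<\tau\}}\,\rho_c(t)/q(t).$$

The process $G$ is bounded. By (A.2) and the bounds on $\rho$ and $\eta$, we have $\lambda^\varepsilon\in\mathcal C$. Before $\tau$, the perturbation has three effects:

* it adds $\varepsilon\eta$ to $\vartheta$;
* it raises $\delta(\lambda)$ by at most $-\varepsilon\,\hat b\cdot\rho$;
* it multiplies $q$ by $1-\varepsilon\rho_c/q$.

Since $-\log(1-s)\le s+s^2$ for $|s|\le\frac12$, it follows that

$$Z_{\lambda^\varepsilon}\ge Z\exp\{-\varepsilon G-(T+1)\varepsilon^2\}.$$

As $\lambda$ is a minimizer and $\widetilde U$ is decreasing,

$$0\le\widetilde J(y,\lambda^\varepsilon)-\widetilde J(y,\lambda)\le\Big\langle\widetilde U\big(yZe^{-\varepsilon G-(T+1)\varepsilon^2}\big)-\widetilde U(yZ)\Big\rangle .$$

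Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. By (4.5), $\langle ZCG\rangle\ge0$.

On $[\tau,T]$ we have $G=R(\tau)$. Condition on $\mathcal F_\tau$ using (3.1), and then apply (A.3), noting that $N$ is bounded up to $\tau$. This gives

$$0\le\langle ZCG\rangle=E\Big[\int_0^\tau ZC\,(R+\rho_c/q)\,dt+Y(\tau)R(\tau)\Big]=-E\int_0^\tau Yh|\Delta|^2\,dt .$$

Since $Yh>0$ and, almost surely, $\tau=T$ for all large $n$, we conclude that $\Delta=0$ a.e.

Thus (3.2) holds. By Lemma 3.2, $b$ belongs to $\mathcal A$ and has plan $C=I(yZ)$ in the original market. Finally,

$$J(x,b)=\langle U(C)\rangle=\langle\widetilde U(yZ)+yZC\rangle=\widetilde V(y)+xy .\qquad∎$$
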